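\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\eps}{\varepsilon}

\title{Learning a Risk Scoring System in Polynomial Time:\\
The Exact Net Benefit Gap on a Realizable\\ Threshold Grid, Assuming LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk scoring system uses one linear score and a list of intercepts to make decisions at a grid of risk thresholds. Maximizing its net benefit is NP-hard. We determine how much net benefit must be given up, in the worst case, to obtain polynomial running time. We do so in the realizable case, where some scoring system makes the Bayes-optimal decision at every threshold of the grid. The answer is an explicit number $\Gamma$ that depends only on the grid and the weights of the objective. For every realizable distribution with bounded integer features, a polynomial-time algorithm returns a scoring system within $\Gamma+\eps$ of the optimum. If learning with errors (LWE) with binary secrets is subexponentially hard, no polynomial-time algorithm guarantees $\Gamma-\eps$, even with unrestricted decision rules. For the discretized area under the net benefit curve on $M$ equally spaced thresholds, $\Gamma\sim(\ln M)/M$. When the features are binary and the optimal system has $S$ integer points in total, the same guarantee is attained with $O(S^2\log(1/\eps))$ points. Without realizability, we bound the loss at each threshold by a measure of how far the risk is from a monotone function of a linear score.
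\end{abstract}

\section{Introduction}

Risk scoring systems let a clinician or a lender add up a few integer points and compare the total with a cutoff. What matters to such a user is the quality of the resulting decisions. Decision curve analysis measures this quality by net benefit, which trades true positives against false positives at a rate set by a risk threshold \cite{VE06}.

Chi and Birbil \cite{CB26} turned this measure into a training objective. Their model, RSS-DNB, has one integer coefficient vector and one intercept for each threshold of a grid, and it maximizes a weighted sum of net benefits. They prove that the problem is NP-hard and attack it by integer programming and simulated annealing. They leave open the design of more efficient algorithms and the choice of the grid.

We show that these two questions are tied together. Suppose the model is adequate, so that some scoring system makes the best possible decision at every threshold of the grid. Then, under a standard type of cryptographic assumption, the spacing of the grid determines exactly what an efficient learner can guarantee. With one threshold, the guarantee is no better than that of treating everyone or no one. With many closely spaced thresholds that share one score, nearly all of the net benefit can be recovered. We first review the three lines of work on which this result builds.

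\paragraph{Risk Scoring Systems}
SLIM \cite{UR16} and RISKSLIM \cite{UR19} use integer programming to minimize the 0--1 loss and the logistic loss. Vickers et al.\ \cite{V25} proposed training on net benefit instead. RSS-DNB does this for scoring systems, and Gorgels et al.\ \cite{G26} study a smoothed objective empirically. These works give no polynomial-time guarantee for net benefit.

\paragraph{Single-Index Models}
Kalai \cite{K04}, Kalai and Sastry \cite{KS09}, and Kakade et al.\ \cite{KKKS11} learn a risk that is a monotone function of a linear score. Their running times depend on the norm of the coefficients and the Lipschitz constant of the link. Later work allows misspecification, with guarantees for squared or convex matching losses \cite{GGKS23,HTY24} or for Gaussian features \cite{WZDD25}. In our setting the risk need not be a function of the score, since it may vary arbitrarily between consecutive thresholds.

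\paragraph{Halfspaces with Massart Noise}
When the labels of a halfspace are flipped with probabilities at most $\rho<1/2$, error $\rho+\eps$ is attainable in polynomial time \cite{DGT19}. Chen et al.\ \cite{CKMY20} attain it with a halfspace, and in that model they convert any classifier into an equally accurate halfspace. Nasser and Tiegel \cite{NT22} show that $\rho$ is optimal for statistical query algorithms. Diakonikolas et al.\ \cite{DKMR22} prove a lower bound $\Omega(\rho)$ from LWE. These are the closest predecessors of our results, and they concern a single decision. Table~\ref{tab:compare} summarizes the differences.

\begin{table}[htbp]
\centering\small
\caption{Polynomial-time guarantees for decisions based on a linear score.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}lXXX@{}}
\toprule
& \textbf{Isotron} \cite{KS09,KKKS11} & \textbf{Massart learners} \cite{DGT19,CKMY20} & \textbf{Theorems \ref{thm:upper} and \ref{thm:lower}}\\
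\midrule
Assumption & Monotone Lipschitz link, bounded norms & Linear Bayes rule, noise at most $\rho<1/2$ & One score is Bayes-optimal on the grid\\
Criterion & Squared error & Classification error & Any weighted sum of net benefits\\
Guarantee & Excess error $\eps$ & Error $\rho+\eps$ & Gap $\Gamma+\eps$\\
Lower bound & --- & $\rho$ for statistical queries, $\Omega(\rho)$ under LWE & $\Gamma$ under LWE\\
\bottomrule
\end{tabularx}
\end{table}

We prove four results, all for bounded integer features. First, for every grid and every distribution realizable on it, we find in polynomial time a scoring system whose optimality gap is at most an explicit number $\Gamma$, plus an arbitrarily small error (Theorem~\ref{thm:upper}). Second, under subexponential hardness of binary-secret LWE, we show that $\Gamma$ cannot be lowered for any grid or any weights (Theorem~\ref{thm:lower}). Third, we show that the output can be made sparse with small integer coefficients when the optimal system is sparse with small integer coefficients (Theorem~\ref{thm:sparse}). Fourth, we give a guarantee that does not require realizability (Theorem~\ref{thm:robust}).

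\section{Method}

We observe $N$ independent copies $(x_j,y_j)$ of a pair $(x,y)$, where $y\in\{0,1\}$ and $x\in\{-B,\dots,B\}^P$ for an integer $B\ge1$. The risk is $\eta(x)=\Pr(y=1\mid x)$. Fix a grid of rational thresholds
\[
0=p_0<p_1<\dots<p_M<p_{M+1}=1,\qquad h_k=p_{k+1}-p_k,
\]
and weights $\omega_1,\dots,\omega_M\ge0$. A \emph{scoring system} is a coefficient vector $\lambda$ with intercepts $T_1\le\dots\le T_M$. At threshold $p_i$ it treats those $x$ with $\lambda\cdot x\ge T_i$. Its net benefit, and the largest net benefit of any rule, are
\[
\NB_i(\lambda,T)=\frac{\E[(y-p_i)\,I(\lambda\cdot x\ge T_i)]}{1-p_i},
\qquad
\NB_i^*=\frac{\E(\eta(x)-p_i)_+}{1-p_i}.
\]
We write
\[
V(\lambda,T)=\sum_{i=1}^M\omega_i\NB_i(\lambda,T),\qquad
V^*=\sum_{i=1}^M\omega_i\NB_i^*,\qquad
W=\sum_{i=1}^M\frac{\omega_i}{1-p_i}.
\]
Thus $V$ is the population objective of \cite{CB26} without its sparsity penalty. We omit $p_0$, at which treating everyone is optimal. The weights $\omega_i=h_i$ give the discretized area under the net benefit curve (d-AUNBC). The value $V$ of $M$ arbitrary treatment rules is defined in the same way.

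\begin{definition}[Realizability]\label{def:real}
The distribution is \emph{realizable on the grid} if some scoring system $(\lambda^*,T^*)$ with real entries has $\NB_i(\lambda^*,T^*)=\NB_i^*$ for all $i$. Equivalently, for all $i$ and all $x$ in the support,
\[
\lambda^*\cdot x\ge T_i^*\ \Rightarrow\ \eta(x)\ge p_i,
\qquad
\lambda^*\cdot x< T_i^*\ \Rightarrow\ \eta(x)\le p_i.
\]
\end{definition}

\begin{definition}[Gap of a grid]
Let $\Gamma=\max_{0\le k\le M}\max\{\Gamma_k^+,\Gamma_k^-\}$, where
\[
\Gamma_k^+=\frac{h_k}{1-p_k}\sum_{i=k+1}^M\omega_i,
\qquad
\Gamma_k^-=\frac{h_k}{p_{k+1}}\sum_{i=1}^k\frac{\omega_i\,p_i}{1-p_i}.
\]
\end{definition}

To interpret $\Gamma_k^+$, consider a population in which every risk is $p_k$ or $1$ and the mean risk is $p_{k+1}$. A fraction $h_k/(1-p_k)$ are certain cases, and $\Gamma_k^+$ is the cost of failing to identify them. Likewise, $\Gamma_k^-$ is the cost of failing to identify the certain non-cases when every risk is $0$ or $p_{k+1}$ and the mean is $p_k$. We will see that such groups can be hidden from an efficient learner, and that nothing more costly can be.

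\subsection{Illustrative Application to Three Grids}

\begin{proposition}\label{prop:grids}
\begin{enumerate}
\item[(a)] If $M=1$ and $\omega_1=1$, then $\Gamma=p_1$. The better of treating everyone and treating no one is always within $p_1$ of the optimum.
\item[(b)] Let $p_i=ih$ with $h=1/(M+1)$. For the d-AUNBC weights, $\Gamma=h\sum_{r=2}^{M+1}1/r$. If $\omega_i=1$ and all other weights vanish, then $\Gamma\le h/(1-p_i)$.
\item[(c)] Let $p_i=1-(1-i/(M+1))^2$. For the d-AUNBC weights, $\Gamma\le4/(M+1)$.
\end{enumerate}
\end{proposition}
\begin{proof}See the appendix.\end{proof}

For example, consider a user who cares only about the threshold $1/2$. If the score is known to be optimal at that threshold alone, the gap is $1/2$. If it is optimal at $0.1,\dots,0.9$, the grid used in \cite{CB26}, the same user faces a gap of $1/6$. Thresholds with zero weight therefore still matter. Parts (b) and (c) show that placing more thresholds at high risks removes a factor $\ln M$ from the d-AUNBC gap.

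\subsection{Grid Spacing and Utility}

Our first theorem shows that the gap $\Gamma$ is attainable. It needs no margin, no smoothness, and no condition on the distribution of the features.

\begin{theorem}\label{thm:upper}
There is an algorithm that, given the grid, $B$, and $\eps,\delta\in(0,1/2)$, uses
$N=\mathrm{poly}(P,1/\eps,\log(M/\delta))$ samples and runs in time polynomial in $N$, $\log B$ and the bit length of the grid. If the distribution is realizable on the grid, then with probability at least $1-\delta$ it returns an integer scoring system such that
\begin{equation}\label{eq:main}
V^*-V(\lambda,T)\le\Gamma+\eps W
\end{equation}
for all weight vectors $\omega$ simultaneously.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

\begin{remark}
If $\eta$ is a nondecreasing function of a linear score, the distribution is realizable on every grid. A uniform grid with $h\le\eps$ then gives $\NB_i^*-\NB_i\le2\eps/(1-p_i)$ for all $i$.
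\end{remark}

The converse rests on the learning with errors problem \cite{R09}.

\begin{assumption}[Subexponential LWE with binary secrets]\label{ass:lwe}
There are a polynomially bounded, efficiently computable modulus $q=q(n)\ge n^3$ and an integer error distribution with $\E|e|=o(q)$ for which the following holds. No randomized algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes, with advantage $1/2$ for all large $n$, between these two sources of independent samples:
\begin{enumerate}
\item[(i)] pairs $(a,\ a\cdot s+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^n$ and one secret $s$ drawn uniformly from $\{0,1\}^n$;
\item[(ii)] uniform pairs $(a,b)\in\mathbb Z_q^n\times\mathbb Z_q$.
\end{enumerate}
\end{assumption}

Up to a loss in the noise width, binary secrets are as hard as uniform secrets in a dimension smaller by a logarithmic factor \cite{BLPRS13}. For discrete Gaussian errors of width $q/n$, say, the known attacks take time $2^{n^{1-o(1)}}$. A subexponential LWE assumption also underlies \cite{DKMR22}.

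\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:lwe} holds. Fix any grid, any weights, and any $\eps>0$. No algorithm running in time polynomial in $P$ returns, with probability at least $2/3$ for every realizable distribution, efficiently evaluable treatment rules with
\[
V^*-V\le\Gamma-\eps.
\]
This remains true if $x\in\{0,1\}^P$ and Definition~\ref{def:real} holds with $\lambda^*\in\{-1,0,1\}^P$.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

The upper bound returns a scoring system, while the lower bound allows any rules. So in the realizable case, under Assumption~\ref{ass:lwe}, no efficient black-box model has a better worst-case guarantee than a single linear score.

The proof of Theorem~\ref{thm:lower} follows \cite{DKMR22} in applying rejection sampling to LWE samples and lifting them to polynomial features. To obtain the exact constant, we rescale each sample by a random factor. The risk then becomes a band-limited function of the hidden projection, and it flattens in the tails. A single one-sided Taylor polynomial reproduces all $M$ level sets.

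\subsection{Cutting-Plane Formulation}\label{sec:alg}

We now describe the algorithm behind Theorem~\ref{thm:upper}. Write $\En$ for the average over the sample. The \emph{mass} of a set $A\subseteq\{1,\dots,N\}$ is $|A|/N$, and $I_A$ is its indicator. Put
\begin{gather*}
\gamma=\frac1{\lceil 17/\eps\rceil},\qquad K=\frac{8(P+1)}{\gamma^2},\qquad \nu=\frac{\gamma^2}{128K^2},\\
H=(2(P+M)B)^{P+M},\qquad H'=11(P+1)^2BH.
\end{gather*}

The algorithm keeps an auxiliary vector $c\in[0,1]^N$ of risk estimates. Its \emph{bins} are the $1/\gamma$ sets on which $c$ lies in $[0,\gamma),[\gamma,2\gamma),\dots,[1-\gamma,1]$. A \emph{test} is a vector $f\in[-1,1]^N$, and $c$ \emph{fails} it if $|\En[(y-c)f]|>\nu$. In that case we \emph{update} $c$: we add $\pm\nu f$, with the sign of $\En[(y-c)f]$, and clip to $[0,1]$. This is the auditing step of multicalibration \cite{HKRR18}.

The next lemma supplies tests whose power does not depend on the scale of the features. Its weights adapt the leverage-reducing reweighting of Cohen et al.\ \cite{CLMMPS15}. They play the role that outlier removal plays in \cite{BFKV98}.

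\begin{lemma}\label{lem:tests}
For every set $A$ one can compute in polynomial time, without using the labels:
\begin{itemize}
\item rational weights $\varphi$ with $0<\varphi\le1$ on $A$, $\varphi=0$ elsewhere, and $\En[I_A-\varphi]\le\gamma^2$;
\item at most $2N+1$ rational tests, one of which is $\varphi$.
\end{itemize}
They have the following property. Let $r\in[-1,1]^N$ satisfy $|\En[rf]|\le2\nu$ for all these tests. Let $\ell$ be an affine function of $x$ whose coefficient vector, including the constant, has Euclidean norm at most $H'$, and suppose $\En[\varphi|\ell|]\ge\gamma^2$. Then some positive multiple $\zeta$ of $\varphi\ell$ satisfies
\begin{equation}\label{eq:zeta}
|\zeta|\le1,\qquad |\En[r\zeta]|\le\tfrac\gamma4\En[\zeta^2],\qquad |\En[r\zeta^2]|\le\tfrac\gamma4\En[\zeta^2].
\end{equation}
In particular,
\begin{equation}\label{eq:lin}
|\En[r\varphi\ell]|\le\tfrac\gamma4\En[\varphi|\ell|].
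\end{equation}
\end{lemma}
\begin{proof}See the appendix.\end{proof}

We call these the weights and the tests \emph{of} $A$.

\begin{algo}\label{alg:main}
Set $c\equiv1/2$ and run the ellipsoid method in the variables $(\lambda,T)\in\mathbb R^{P+M}$. At a query point put $\ell_i(x)=\lambda\cdot x-T_i$ and proceed as follows.
\begin{enumerate}
\item Form the bins of $c$ and, for each $i$, the sets
\[
A_i^+=\{j: c_j\ge p_i+\gamma,\ \ell_i(x_j)<1\},\qquad
A_i^-=\{j: c_j\le p_i-\gamma,\ \ell_i(x_j)>-1\}.
\]
\item If $c$ fails a test of one of these sets, update $c$ and go to step 1.
\item If some $A_i^\pm$ has mass at least $\gamma$, let $\varphi$ be its weights. Answer the query with the cut
\begin{equation}\label{eq:cut}
\En\big[\varphi\,(c-p_i)\,(\lambda'\cdot x-T_i'\mp1)\big]>0
\end{equation}
in the variables $(\lambda',T')$, and move to the next query point.
\item If $c$ fails one of the tests $I(\ell_i\ge0)$, update $c$ and go to step 1.
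\item Scale $\lambda$ to an integer vector. For each $i$, choose $T_i$ to maximize $\En[(y-p_i)I(\lambda\cdot x\ge T_i)]$ among the sample scores and the largest score plus one. Return $(\lambda,T)$.
\end{enumerate}
\end{algo}

Two facts drive the analysis. The first is that the linear tests force a dichotomy inside each bin. Essentially, the bin splits into a part whose risks are at least some $p_k$ and a part whose risks are at most some $p_{l+1}$, and this produces $\Gamma$. Linear tests for a monotone link go back to \cite{K04}.

The second is that the quadratic tests make every cut valid for the optimal system, although many risks may equal $p_i$ exactly. The score therefore inherits the full value of $c$. Fitting a halfspace to a more flexible predictor through their disagreement set is an idea from \cite{CKMY20}, where the noise is bounded away from $1/2$.

\subsection{Sparsity and Misspecification}

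The coefficients in Theorem~\ref{thm:upper} may be large. They can be made small when those of the optimal system are.

\begin{theorem}\label{thm:sparse}
Suppose Definition~\ref{def:real} holds with an integer vector $\lambda^*$ and $\|\lambda^*\|_1\le S$, for a given integer $S\ge1$. Then \eqref{eq:main} can be attained, with the same sample size and probability, by an integer scoring system with
\[
\|\lambda\|_0\le\|\lambda\|_1=O\big(S^2B^2\log(1/\eps)\big).
\]
The expected running time is polynomial in $N$, $S$, $B$ and the bit length of the grid.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

This bound does not depend on the number of features or thresholds. Finally, we drop realizability.

\begin{definition}[Width]
The \emph{width} $\Delta$ of a distribution is the infimum of $\E[g_+(\lambda\cdot x)-g_-(\lambda\cdot x)]$ over all $\lambda\in\mathbb R^P$ and all nondecreasing $g_-,g_+:\mathbb R\to[0,1]$ with $g_-(\lambda\cdot x)\le\eta(x)\le g_+(\lambda\cdot x)$ on the support.
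\end{definition}

\begin{theorem}\label{thm:robust}
There is an algorithm with polynomial sample size and running time as in Theorem~\ref{thm:upper}, which is not given $\Delta$, with the following guarantee. For every distribution on $\{-B,\dots,B\}^P\times\{0,1\}$, with probability at least $1-\delta$, it returns an integer scoring system with
\[
\NB_i^*-\NB_i(\lambda,T)\le\frac{3\Delta+\eps}{1-p_i},\qquad i=1,\dots,M.
\]
Under Assumption~\ref{ass:lwe}, the factor $3$ cannot be replaced by a constant below $1$.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

\section{Conclusion}

We studied net benefit maximization with one score shared across a grid of thresholds. For realizable distributions, and under subexponential hardness of LWE, the smallest worst-case gap that can be approached in polynomial time is exactly $\Gamma$. The grid therefore has a computational role in addition to discretizing the decision curve: the more thresholds at which one score is optimal, the less an efficient learner can be made to miss.

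The results have several limitations. First, the polynomials are large. Our proof gives $N=O(P^9\eps^{-24}\log(PM/(\eps\delta)))$, so Algorithm~\ref{alg:main} is not a practical replacement for integer programming, and we report no experiments. Second, Theorem~\ref{thm:sparse} enlarges the point budget and does not stay inside a prescribed coefficient set. Third, $\Gamma$ is a worst-case quantity, and natural data may be far easier. Finally, we have not determined the best constant in Theorem~\ref{thm:robust}. Under Assumption~\ref{ass:lwe} it lies between $1$ and $3$.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Proofs of Main Results}

Throughout, let
\[
J(u)=\sum_{i=1}^M\frac{\omega_i}{1-p_i}(u-p_i)_+ .
\]
This function is convex, has slopes in $[0,W]$, and is affine on each $[p_k,p_{k+1}]$. Moreover $V^*=\E J(\eta)$. Let $C_k^+$ be the affine function that agrees with $J$ at $p_k$ and $1$. Let $C_k^-$ be the one that agrees with $J$ at $0$ and $p_{k+1}$. A termwise computation gives
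\begin{equation}\label{eq:chords}
(C_k^+-J)(p_{k+1})=\Gamma_k^+,\qquad (C_k^--J)(p_k)=\Gamma_k^-.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:grids}}

(a) Here $\Gamma_0^+=\Gamma_1^-=p_1$, and the other two terms vanish. If $\pi=\E y$, treating no one loses at most $\pi$, and treating everyone loses at most $(1-\pi)p_1/(1-p_1)$. The smaller of these is at most $p_1$.

(b) For the d-AUNBC weights, $\Gamma_k^+=h(M-k)/(M+1-k)\le hM/(M+1)$. Also $\Gamma_k^-/h$ is the average of the increasing sequence $i/(M+1-i)$ over $0\le i\le k$. It is largest at $k=M$, where it equals $\sum_{r=2}^{M+1}1/r\ge M/(M+1)$. For a single weight,
\[
\Gamma=\max\Big\{\frac h{1-p_{i-1}},\ \frac{h\,p_i}{p_{i+1}(1-p_i)}\Big\}\le\frac h{1-p_i}.
\]

(c) Put $m=M+1$ and $r=m-k$. Then $h_k\le2r/m^2$, and $h_i/(1-p_i)\le2/r$ for $i\le k$. Hence $\Gamma_k^+\le h_k\le2/m$ and $\Gamma_k^-\le h_k\cdot 2m/r\le4/m$. \qed

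\subsection*{Proof of Lemma~\ref{lem:tests}}

Put $d=P+1$, $\tilde x=(x,1)$, $\tau=\gamma^2/H'$, and $\Sigma(\varphi)=\En[\varphi^2\tilde x\tilde x^\top]+\tau^2\mathrm{Id}$. Start from $\varphi^0=I_A$. For $j\in A$, let $\varphi_j^{s+1}$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with
\[
(\varphi_j^{s+1})^2\,\tilde x_j^\top\Sigma(\varphi^s)^{-1}\tilde x_j\le K/2.
\]
The weights outside $A$ stay zero. By induction, $\varphi^{s+1}\le\varphi^s$ and $\Sigma(\varphi^{s+1})\preceq\Sigma(\varphi^s)$.

Stop at the first $s$ with $\det\Sigma(\varphi^{s+1})\ge\frac12\det\Sigma(\varphi^s)$. All determinants lie between $\tau^{2d}$ and $(dB^2+1)^d$, so this takes polynomially many steps. Since every $\Sigma(\varphi^s)\succeq\tau^2\mathrm{Id}$, the weights have polynomial bit length.

Set $\varphi=\varphi^{s+1}$ and $\Sigma=\Sigma(\varphi)$. The eigenvalues of $\Sigma(\varphi^s)^{-1}\Sigma$ are at most $1$ and have product at least $1/2$. Thus $\frac12\Sigma(\varphi^s)\preceq\Sigma\preceq\Sigma(\varphi^s)$. Define $\xi_j=\varphi_j\Sigma^{-1/2}\tilde x_j/\sqrt K$. Then $\|\xi_j\|\le1$. If $j\in A$ and $\varphi_j<1$, maximality of $\varphi_j$ gives $\|\xi_j\|^2>1/8$. Taking a trace gives $\En\|\xi\|^2\le d/K=\gamma^2/8$, so such $j$ have mass at most $\gamma^2$.

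The tests are $\varphi$ and the vectors $(\langle\xi_j,\xi_l\rangle^m)_j$, for $l\le N$ and $m\in\{1,2\}$. They are rational because the inner products involve only $\Sigma^{-1}$.

Identify $\ell$ with its coefficient vector. Let $u$ be the unit vector in the direction of $\Sigma^{1/2}\ell$, and put $\zeta=\langle u,\xi\rangle=\varphi\ell/\sqrt{K\ell^\top\Sigma\ell}$. Then $|\zeta|\le1$. Since $\tau^2\|\ell\|^2\le\gamma^4\le\En[(\varphi\ell)^2]$, we have $\ell^\top\Sigma\ell\le2\En[(\varphi\ell)^2]$, and so $\En[\zeta^2]\ge1/(2K)$. For $m\in\{1,2\}$,
\[
\En[r\zeta^m]^2\le\big\|\En[r\,\xi^{\otimes m}]\big\|^2
=\frac1N\sum_l r_l\,\En[r\langle\xi,\xi_l\rangle^m]\le2\nu=\Big(\frac\gamma{8K}\Big)^2 .
\]
This proves \eqref{eq:zeta}. Inequality \eqref{eq:lin} follows from $\zeta^2\le|\zeta|$. \qed

\subsection*{Two Lemmas on Splits}

Consider weights $\psi\ge0$ on the sample with $\En\psi>0$, and a real vector $z$. Let $\alpha$ be the $\psi$-weighted mean of $\eta_j=\eta(x_j)$. Let $m$ be a $\psi$-weighted median of $z$, chosen among its values. A \emph{$\beta$-split} is a number $t$ such that:
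\begin{itemize}
\item the upper part $\{z>t\}$ and the lower part $\{z\le t\}$ both have positive weight;
\item their weighted mean risks satisfy $\alpha^+\le\alpha+\beta$ and $\alpha^-\ge\alpha-\beta$, respectively.
\end{itemize}

\begin{lemma}\label{lem:split}
Let $\beta\ge0$. If $\En[\psi|z-m|]>0$ and $\En[\psi(\eta-\alpha)(z-m)]\le\beta\,\En[\psi|z-m|]$, then a $\beta$-split exists.
\end{lemma}
\begin{proof}
The second hypothesis says that
\[
\int_m^\infty\En[\psi(\eta-\alpha-\beta)I(z>t)]\,dt+\int_{-\infty}^m\En[\psi(\alpha-\beta-\eta)I(z\le t)]\,dt\le0.
\]
By the first hypothesis, the tails appearing here have positive weight for a set of $t$ of positive measure. So some tail of positive weight has a nonpositive integrand, which is the required inequality for that tail. This tail carries at most half of the weight. The two means average to $\alpha$, so the inequality for the other part follows.
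\end{proof}

\begin{lemma}\label{lem:jensen}
Suppose $p_{k_j}\le\eta_j\le p_{k_j+1}$ for all $j$, where the level $k_j\in\{0,\dots,M\}$ is a nondecreasing function of $z_j$. If a $\beta$-split exists, then
\[
\En[\psi J(\eta)]/\En\psi\le J(\alpha)+\Gamma+2\beta W.
\]
\end{lemma}
\begin{proof}
The lower part contains a point with risk at least $\alpha-\beta$. Let $k$ be its level. Then $\alpha-\beta\le p_{k+1}$, and all risks in the upper part lie in $[p_k,1]$. Symmetrically, there is an $l$ with $\alpha+\beta\ge p_l$ such that all risks in the lower part lie in $[0,p_{l+1}]$.

By convexity, $J\le C_k^+$ on the first interval and $J\le C_l^-$ on the second. The slopes of these chords satisfy $0\le s^+-s^-\le W$. Let $\pi$ be the share of the weight in the upper part. The weighted mean of $J(\eta)$ is at most
\[
\pi C_k^+(\alpha^+)+(1-\pi)C_l^-(\alpha^-)
=\pi C_k^+(\alpha)+(1-\pi)C_l^-(\alpha)+\pi(\alpha^+-\alpha)(s^+-s^-).
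\]
The last term is at most $\beta W$.

The function $C_k^+-J$ is concave and $W$-Lipschitz. On $[p_k,p_{k+1}]$ it is affine with nonnegative slope, so it is nondecreasing on $(-\infty,p_{k+1}]$. By \eqref{eq:chords}, $(C_k^+-J)(\alpha)\le\Gamma_k^++\beta W$. In the same way $C_l^--J$ is nonincreasing on $[p_l,\infty)$, and $(C_l^--J)(\alpha)\le\Gamma_l^-+\beta W$. The claim follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

We use the following consequence of the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS88}. Let $\mathcal B\subseteq[-H',H']^d$ be an unknown cube of side at least $1/H'$. Suppose each query point is answered by a rational affine function that is nonpositive at the query and positive on $\mathcal B$. Then only $\mathrm{poly}(d,\log H')$ queries can be answered in this way. The queries have polynomial bit length and are computed in polynomial time.

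\paragraph{Step 1: an integer optimum.}
Let $k_j=\#\{i:\lambda^*\cdot x_j\ge T_i^*\}$. Realizability gives $p_{k_j}\le\eta_j\le p_{k_j+1}$. The system
\[
\lambda\cdot x_j-T_i\ge0\quad(i\le k_j),\qquad \lambda\cdot x_j-T_i\le-1\quad(i>k_j)
\]
is solved by a positive multiple of $(\lambda^*,T^*)$. By Cramer's rule, after clearing the denominator, it has an integer solution with entries at most $H$ in absolute value. From now on $(\lambda^*,T^*)$ denotes this solution, and $z_j=\lambda^*\cdot x_j$. The level $k_j$ is a nondecreasing function of the integer $z_j$.

Let $\mathcal B$ be the cube with center $(6\lambda^*,6T^*-3)$ and half-side $1/(PB+1)$. For $(\lambda',T')\in\mathcal B$, the function $\ell_i'=\lambda'\cdot x-T_i'$ satisfies, on the sample,
\begin{equation}\label{eq:sign}
|\ell_i'|\ge2,\qquad(\eta-p_i)\,\ell_i'\ge0.
\end{equation}
The coefficient vectors of $\ell_i'\pm1$, and of $z$ minus any of its values, have norm at most $H'$.

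\paragraph{Step 2: sampling error.}
An update lowers $\En(y-c)^2$ by at least $2\nu^2-\nu^2=\nu^2$, because clipping can only help. So there are at most $\nu^{-2}$ updates, and $c$ keeps polynomial bit length.

Condition on $x_1,\dots,x_N$. Call a test \emph{eligible} for $c$ if it is one of the following:
\begin{itemize}
\item the indicator of a halfspace;
\item a test of a bin of $c$;
\item a test of the intersection of a halfspace with $\{c\ge p_i+\gamma\}$, $\{c\le p_i-\gamma\}$, $\{c>p_i\}$ or $\{c<p_i\}$.
\end{itemize}
Halfspaces cut out at most $(N+1)^{P+1}$ subsets of the sample. Hence each $c$ has at most $\mathcal N=(2N+1)(\gamma^{-1}+5M(N+1)^{P+1})$ eligible tests.

Consider all vectors reachable from $c\equiv1/2$ by at most $\nu^{-2}$ updates with eligible tests and arbitrary signs. Together they have at most $(2\mathcal N+1)^{\nu^{-2}+1}$ eligible tests, and this family does not depend on the labels. By Hoeffding's inequality, each of its members violates
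\begin{equation}\label{eq:noise}
|\En[(y-\eta)f]|\le\nu
\end{equation}
with probability at most $2e^{-2N\nu^2}$. Take $N=\lceil C\nu^{-4}P\log(PM/(\eps\delta))\rceil$ with a large constant $C$. Then \eqref{eq:noise} holds for the whole family with probability at least $1-\delta/2$.

By the Vapnik--Chervonenkis and Hoeffding inequalities, the following also holds with probability at least $1-\delta/2$. For all $i$ and all halfspaces $A$,
\begin{equation}\label{eq:vc}
|(\En-\E)[(y-p_i)I(x\in A)]|\le\gamma,\qquad |(\En-\E)(\eta-p_i)_+|\le\gamma.
\end{equation}
Assume both events and put $r=\eta-c$. Every test that $c$ passes then satisfies $|\En[rf]|\le2\nu$, so Lemma~\ref{lem:tests} applies.

\paragraph{Step 3: the value of $c$.}
We claim that if $c$ passes the tests of all its bins, then
\begin{equation}\label{eq:value}
\En J(\eta)\le\En J(c)+\Gamma+10\gamma W.
\end{equation}
Fix a bin with weights $\varphi$, and put $\Phi=\En\varphi$. It suffices to show that
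\begin{equation}\label{eq:bin}
\En[\varphi(J(\eta)-J(c))]\le(\Gamma+8\gamma W)\Phi+\gamma^2W.
\end{equation}
Indeed, replacing $\varphi$ by the indicator of the bin costs at most another $\gamma^2W$, and there are $1/\gamma$ bins.

If $\Phi<\gamma^2$, then \eqref{eq:bin} is immediate. Otherwise let $\alpha$ be the weighted mean of $\eta$ and $m$ the weighted median of $z$. The test $\varphi$ gives $|\En[\varphi r]|\le2\nu\le\gamma\Phi$. Hence $|c-\alpha|\le2\gamma$ on the bin, and $J(\alpha)\le J(c)+2\gamma W$ there. There are two cases.

Suppose $\En[\varphi|z-m|]<\gamma^2$. As $z$ is integer valued, the points with $z\ne m$ have weight below $\gamma^2$. The other points share one level $k$. Let $J_k$ be the affine function equal to $J$ on $[p_k,p_{k+1}]$, so that $0\le J-J_k\le W$ on $[0,1]$. Then
\[
\En[\varphi J(\eta)]\le\Phi J_k(\alpha)+\gamma^2W\le\Phi J(\alpha)+\gamma^2W,
\]
which gives \eqref{eq:bin}.

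Suppose instead that $\En[\varphi|z-m|]\ge\gamma^2$. Write $\eta-\alpha=r+(c-\alpha)$ and apply \eqref{eq:lin} to $\ell=z-m$. This gives
\begin{equation}\label{eq:cov}
\En[\varphi(\eta-\alpha)(z-m)]\le3\gamma\,\En[\varphi|z-m|].
\end{equation}
Lemmas~\ref{lem:split} and \ref{lem:jensen} with $\beta=3\gamma$ now give \eqref{eq:bin}.

\paragraph{Step 4: the cuts are valid.}
At the query point the left side of \eqref{eq:cut} is negative, by the definition of $A_i^\pm$. Take $(\lambda',T')\in\mathcal B$ and put $\ell=\ell_i'\mp1$. By \eqref{eq:sign}, $|\ell|\ge1$ and $(\eta-p_i)\ell\ge0$. In particular $\En[\varphi|\ell|]\ge\gamma-\gamma^2\ge\gamma^2$. Let $\zeta$ be the positive multiple of $\varphi\ell$ given by Lemma~\ref{lem:tests}.

Since $|\zeta|\le1$, we have $(\eta-p_i)\,\zeta\,(1\mp\zeta)\ge0$ at every sample point. On $A_i^\pm$ we also have $\pm(c-p_i)\ge\gamma$. Therefore, by \eqref{eq:zeta},
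\begin{align*}
0\le\En[(\eta-p_i)(\zeta\mp\zeta^2)]
&=\En[(c-p_i)\zeta]\mp\En[(c-p_i)\zeta^2]+\En[r(\zeta\mp\zeta^2)]\\
&\le\En[(c-p_i)\zeta]-\gamma\En[\zeta^2]+\tfrac\gamma2\En[\zeta^2].
\end{align*}
So $\En[(c-p_i)\zeta]>0$, which is \eqref{eq:cut}. Every cut keeps $\mathcal B$, and the algorithm reaches step 5 in polynomial time.

\paragraph{Step 5: the output.}
At that moment all sets $A_i^\pm$ have mass below $\gamma$. Outside them, the decision $I(\ell_i\ge0)$ agrees with the sign of $c-p_i$ whenever $|c-p_i|\ge\gamma$. Hence
\begin{equation}\label{eq:agree}
\En[(c-p_i)I(\ell_i\ge0)]\ge\En(c-p_i)_+-4\gamma.
\end{equation}
(The bound holds with $3\gamma$; the slack is used in the proof of Theorem~\ref{thm:sparse}.) Since step 4 was passed, replacing $c$ by $y$ on the left costs at most $\nu\le\gamma$. The final choice of intercepts can only increase the resulting quantity.

These intercepts are ordered. Suppose $T_{i+1}<T_i$. The nonempty set of points with scores in $[T_{i+1},T_i)$ would then have mean label at least $p_{i+1}>p_i$, which contradicts the choice of $T_i$.

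Now apply \eqref{eq:vc}, multiply by $\omega_i/(1-p_i)$, and sum over $i$. With \eqref{eq:value} and \eqref{eq:vc} again,
\[
V(\lambda,T)\ge\En J(c)-6\gamma W\ge\En J(\eta)-\Gamma-16\gamma W\ge V^*-\Gamma-17\gamma W.
\]
Neither the algorithm nor the two events depend on $\omega$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Suppose such a learner exists. We build an algorithm that contradicts Assumption~\ref{ass:lwe}. Constants may depend on the grid, the weights and $\eps$, and $n\to\infty$.

\paragraph{Step 1: a periodic risk.}
Choose $k$ with $\Gamma=\Gamma_k^+$ (case $+$) or $\Gamma=\Gamma_k^-$ (case $-$). In case $+$, take a $1$-periodic step function $G_0$ with values $p_k$ and $1$ and mean $p_{k+1}$. In case $-$, take values $0$ and $p_{k+1}$ and mean $p_k$. By \eqref{eq:chords}, $\int_0^1J(G_0)-J(\int_0^1G_0)=\Gamma$.

Mix $G_0$ with a small amount of the constant $(p_k+p_{k+1})/2$, take a Fej\'er mean, and round the coefficients. This gives a real trigonometric polynomial $G$ with rational coefficients, of some degree $R\ge1$ and with mean $\alpha\in(p_k,p_{k+1})$, such that
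\begin{equation}\label{eq:G}
\int_0^1J(G)\ge J(\alpha)+\Gamma-\eps/8.
\end{equation}
Its values lie in $(p_k,1)$ in case $+$ and in $(0,p_{k+1})$ in case $-$. Bernstein's inequality gives $|G^{(r)}|\le(2\pi R)^r$ for every $r$.

\paragraph{Step 2: generating examples.}
Let $\kappa>0$ be a small constant, $\theta=\kappa/\sqrt n$, and $L=q/(2n+1)$. Draw one shift $\varrho$ uniformly from $\{0,n^{-4},\dots,(n^3-1)n^{-4}\}$. Each example is generated as follows.
\begin{enumerate}
\item Draw $j$ uniformly from the odd integers in $[(1-\theta)L,L]$. For large $n$ there are at least $\theta L/3$ of them.
\item Draw samples $(a,b)$ until $a\equiv jv+u\pmod q$ for integer vectors with $\|v\|_\infty\le n$ and $\|u\|_\infty\le(j-1)/2$.
\item Output $v$ with a label $y$ that equals $1$ with probability $G(b/q)+\varrho$.
\end{enumerate}
In each coordinate exactly $(2n+1)j\in[(1-\theta)q,q]$ residues have this form, each in one way. So a sample is accepted with probability at least $(1-\theta)^n\ge e^{-2\kappa\sqrt n}$. Given $j$, the vectors $v$ and $u$ are independent and uniform on their ranges. In particular, $v$ is independent of $(j,u,e)$.

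Consider source (i), with a fixed secret $s\ne0$. Put $\sigma=v\cdot s$, an integer in $[-n^2,n^2]$. The risk given $v$ is $F(\sigma)$, where
\[
F(t)=\varrho+\E\,G\Big(\frac{jt+u\cdot s+e}q\Big),\qquad t\in\mathbb R.
\]
We have $\E|u\cdot s+e|\le\sqrt nL+\E|e|=o(q)$. Hence $F(t)=\E\,G(jt/q)+o(1)$, uniformly in $t$.

\paragraph{Step 3: the risk flattens in the tails.}
Let $1\le|r|\le R$ and $0<|t|\le n^2$, so that $|rt/q|\le1/4$ for large $n$. Summing a geometric series over the odd $j$ gives
\[
\big|\E\,e^{2\pi\mathrm i\,rjt/q}\big|\le\frac{3}{\theta L\,|\sin(2\pi rt/q)|}\le\frac{3q}{4\theta L|t|}\le\frac{3n^{3/2}}{\kappa|t|}.
\]
Since $\alpha\in(p_k,p_{k+1})$, there is a constant $C_1$ such that, for large $n$,
\begin{equation}\label{eq:tail}
p_k<F(t)<p_{k+1}\qquad\text{whenever } C_1n^{3/2}\le|t|\le n^2.
\end{equation}

\paragraph{Step 4: realizability.}
For each integer $t$ and each $i$, at most one value of $\varrho$ gives $|F(t)-p_i|<n^{-4}/2$. So with probability $1-O(1/n)$ over $\varrho$,
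\begin{equation}\label{eq:margin}
|F(t)-p_i|\ge n^{-4}/2\qquad\text{for all $i$ and all integers }|t|\le n^2.
\end{equation}

As $j/q\le1/(2n)$, we have $|F^{(r)}|\le(\pi R/n)^r$ for $r\ge1$. Let $D$ be the least even integer above $6\pi RC_1\sqrt n$. Let $F_D$ be the Taylor polynomial of $F$ at $0$ of degree $D-1$. For all real $t$,
\[
|F(t)-F_D(t)|\le E(t):=(\pi Rt/n)^D/D!.
\]
Since $D!\ge(D/3)^D$, we have $E(t)\le2^{-D}$ for $|t|\le C_1n^{3/2}$.

Take the polynomial $F_D-E$ in case $+$ and $F_D+E$ in case $-$. Round its coefficients to multiples of $1/\Lambda$, where $\Lambda=(D+1)n^{2D+5}$, and call the result $Q$. Rounding changes the values on $[-n^2,n^2]$ by at most $n^{-5}$.

Consider case $+$. For $i\le k$ every risk exceeds $p_i$, so treating everyone is optimal. For $i>k$ there are two possibilities.
\begin{itemize}
\item If $F(\sigma)<p_i$, then $Q(\sigma)\le F(\sigma)+n^{-5}<p_i$ by \eqref{eq:margin}.
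\item If $F(\sigma)>p_i$, then $|\sigma|<C_1n^{3/2}$ by \eqref{eq:tail}. So $Q(\sigma)\ge F(\sigma)-2^{1-D}-n^{-5}>p_i$, again by \eqref{eq:margin}.
\end{itemize}
Thus the rule $Q(\sigma)\ge p_i$ is optimal. In case $-$, treating no one is optimal for $i>k$. For $i\le k$ the same argument applies with the inequalities reversed.

It remains to make $Q$ linear. For every tuple $(l_1,\dots,l_r)$ with $1\le r\le D$, take the binary digits of $v_{l_1}\cdots v_{l_r}+n^D$ as features. Expanding the powers of $\sigma$ shows that $\Lambda Q(\sigma)$ is an affine function of these digits. Its coefficients are integers bounded by a number $\Lambda'=2^{O(D\log n)}$ that does not depend on $s$. Repeat each digit $\Lambda'$ times. The coefficients can then be taken in $\{-1,0,1\}$, and the constant term is absorbed into the intercepts.

This feature map is injective, does not depend on $s$, and has $P=2^{O(\sqrt n\log n)}$ binary coordinates. On the event \eqref{eq:margin}, the resulting distribution is realizable.

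\paragraph{Step 5: the optimal value.}
Since $\E|\sigma|\le n^{3/2}$, we have $\E|(j-L)\sigma|/q\le\kappa/2$. Therefore
\[
\E|G(b/q)-G(L\sigma/q)|\le\pi R\kappa+o(1).
\]
The quantity $G(L\sigma/q)$ is a function of $v$, and $\eta-\varrho=\E[G(b/q)\mid v]$. Hence $\E|\eta-G(b/q)|\le2\pi R\kappa+o(1)$.

Some coordinate of $s$ equals $1$. Given $j$, the corresponding coordinate of $a$ is uniform on at least $(1-\theta)q$ residues and is independent of the others. So $b$ is within total variation distance $\theta$ of uniform. For small $\kappa$ and large $n$, \eqref{eq:G} gives
\[
V^*=\E J(\eta)\ge\int_0^1J(G)-2\pi R\kappa W-o(1)\ge J(\alpha)+\Gamma-\eps/4.
\]

\paragraph{Step 6: distinguishing.}
Run the learner on these examples, within its time bound. Under source (i), with probability at least $2/3-o(1)$, its rules have $V\ge J(\alpha)+3\eps/4$. Under source (ii), $y$ is independent of the features and has mean $\alpha+\varrho$. In that case all rules have $V\le J(\alpha)+o(1)$.

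Estimate $V$ from $n$ fresh examples, and answer (i) if the estimate exceeds $J(\alpha)+\eps/2$. The advantage is at least $2/3-o(1)$. The expected time is $\mathrm{poly}(P)\,e^{2\kappa\sqrt n}=2^{O(\sqrt n\log n)}$. Stopping at $n$ times this bound, and making each random choice to precision $2^{-n}$, changes the advantage by $o(1)$. This contradicts Assumption~\ref{ass:lwe}. \qed

\subsection*{Proof of Theorem~\ref{thm:sparse}}

In Step 1 of the proof of Theorem~\ref{thm:upper}, use the given $\lambda^*$, with integer intercepts in $[-SB,SB+1]$, and take $H=SB+1$. Every point of $\mathcal B$ then has $\|\lambda'\|_1\le7S$. We make two changes to Algorithm~\ref{alg:main}.

First, a query with $\|\lambda\|_1>7S$ is answered by the cut $\mathrm{sign}(\lambda)\cdot\lambda'<\|\lambda\|_1$. This cut keeps $\mathcal B$.

Second, just before step 4 we round $\lambda$ by Maurey's sampling argument \cite{P81}. (If $\lambda=0$, no rounding is needed.) Draw $m=\lceil98S^2B^2\ln(4/\gamma)\rceil$ independent coordinates, choosing $l$ with probability $|\lambda_l|/\|\lambda\|_1$. Let $\bar\lambda$ be the sum of the corresponding unit vectors, each multiplied by $\mathrm{sign}(\lambda_l)$. It is an integer vector with $\|\bar\lambda\|_1\le m$. By Hoeffding's inequality, for each $j$,
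\[
\Pr\Big(\Big|\frac{\|\lambda\|_1}m\,\bar\lambda\cdot x_j-\lambda\cdot x_j\Big|\ge1\Big)\le2e^{-m/(98S^2B^2)}\le\frac\gamma2.
\]
Repeat the draw until the points with such an error have mass at most $\gamma$. Each attempt succeeds with probability at least $1/2$. Step 4 then uses the functions $\|\lambda\|_1\bar\lambda\cdot x/m-T_i$, and step 5 uses $\bar\lambda$. If step 4 updates $c$, we return to step 1 with the original query point.

The new tests are indicators of halfspaces, so they are eligible. The sets $A_i^\pm$ were defined with margin $1$, so rounding changes the decision on mass at most $\gamma$ among the remaining points with $|c-p_i|\ge\gamma$. Thus \eqref{eq:agree} holds for the rounded score, and the rest of the proof is unchanged. \qed

\subsection*{Proof of Theorem~\ref{thm:robust}}

We keep the notation of Section~\ref{sec:alg}, with $\gamma$ smaller by a constant factor, and the two events of Step 2 in the proof of Theorem~\ref{thm:upper}. Fix $\lambda^*$ and $g_\pm$ attaining the width to within $\gamma$. Regard $g_\pm$ as vectors on the sample, and put $\widehat\Delta=\En[g_+-g_-]$. After adjusting $\delta$, we may also assume $\widehat\Delta\le\Delta+2\gamma$.

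Perturb $\lambda^*$ to break ties between distinct feature vectors in the sample, keeping all strict inequalities. By Cramer's rule the resulting order is induced by an integer vector $\lambda^\circ$ with entries at most $H$ in absolute value. Let $\mathcal B$ be the cube with center $3\lambda^\circ$ and half-side $1/(PB)$. For $\lambda'\in\mathcal B$, the score $z=\lambda'\cdot x$ separates distinct feature vectors in the sample by at least $1$, and $g_\pm$ are nondecreasing functions of $z$.

\paragraph{A bound in terms of the width.}
Let $\psi$ be weights with $\Phi=\En\psi>0$, let $\alpha$ and $m$ be as in Lemma~\ref{lem:split}, and let $s>0$. Suppose that $\En[\psi|z-m|]<s$, or that a $\beta$-split exists. We claim that
\begin{equation}\label{eq:width}
\En[\psi(\eta-\alpha)_+]\le\En[\psi(g_+-g_-)]+2\beta\Phi+2s.
\end{equation}

In the first case the points with $z\ne m$ have weight below $s$. So $\alpha\ge g_--s/\Phi$ on $\{z=m\}$, and \eqref{eq:width} follows.

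In the second case the lower part contains a risk at least $\alpha-\beta$, so $g_+\ge\alpha-\beta$ on the upper part. There,
\[
(\eta-\alpha)_+=(\alpha-\eta)_++(\eta-\alpha)\le(g_+-\eta+\beta)+(\eta-\alpha),
\]
and the last term has weighted mean at most $\beta$. Likewise $g_-\le\alpha+\beta$ on the lower part, so $(\eta-\alpha)_+\le\eta-g_-+\beta$ there. This proves \eqref{eq:width}.

Suppose $c$ passes the tests of its bins. On a bin with $\Phi\ge\gamma^2$, inequality \eqref{eq:cov} and Lemma~\ref{lem:split} allow us to use \eqref{eq:width} with $s=\gamma^2$ and $\beta=3\gamma$. On such a bin we also have $(\eta-p_i)_+\le(\eta-\alpha)_++(c-p_i)_++2\gamma$. Summing over the bins as in Step 3 gives
\begin{equation}\label{eq:value2}
\En(\eta-p_i)_+\le\En(c-p_i)_++\widehat\Delta+O(\gamma).
\end{equation}

\paragraph{The algorithm.}
Fix a parameter $D\ge2\gamma$ and run the ellipsoid method in $\lambda$ alone. For each $i$ and each sample score $t$, replace the sets $A_i^\pm$ by
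\[
A=\{c>p_i,\ \lambda\cdot x\le t\},\qquad A'=\{c<p_i,\ \lambda\cdot x\ge t\}.
\]
Put $a_i(t)=\En[(c-p_i)I_A]$ and $a_i'(t)=\En[(p_i-c)I_{A'}]$. As before, update $c$ until it passes the tests of these sets and of its bins.

Suppose first that $\min\{a_i(t),a_i'(t)\}\le D$ for all $i$ and $t$. Let $T_i$ be the least sample score with $a_i(T_i)>D$, or a number above all scores if there is none. Then
\begin{equation}\label{eq:agree2}
\En[(c-p_i)I(\lambda\cdot x\ge T_i)]\ge\En(c-p_i)_+-2D,
\end{equation}
and we continue with steps 4 and 5.

Otherwise both quantities exceed $D$ for some $i$ and $t$. Take the weights of $A$ and of $A'$, scale one of them down, and add them. This gives $\psi\in[0,1]^N$ with
\[
\En[\psi(c-p_i)I_A]=\En[\psi(p_i-c)I_{A'}]>D-\gamma^2.
\]
Return the cut $\lambda'\cdot v>0$, where $v=\En[\psi(c-p_i)x]$. The query violates it, because $\lambda\cdot v=\En[\psi(c-p_i)(\lambda\cdot x-t)]\le0$.

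\paragraph{Validity of the cut.}
Let $D\ge\widehat\Delta+12\gamma$. Suppose that $\lambda'\cdot v\le0$ for some $\lambda'\in\mathcal B$, and put $z=\lambda'\cdot x$. We have $\Phi\ge\gamma$ and $|\En[\psi r]|\le4\nu$, so $|\alpha-p_i|\le\gamma$.

Apply \eqref{eq:lin} to $z-m$ on $A$ and on $A'$. If its hypothesis fails on one of these sets, that set contributes at most $\gamma^2$ to $\En[\psi r(z-m)]$. Writing $\eta-\alpha=(c-p_i)+r+(p_i-\alpha)$, we obtain
\[
\En[\psi(\eta-\alpha)(z-m)]\le\lambda'\cdot v+\tfrac54\gamma\,\En[\psi|z-m|]+2\gamma^2.
\]
So either $\En[\psi|z-m|]<\gamma$, or Lemma~\ref{lem:split} gives a $4\gamma$-split. By \eqref{eq:width}, $\En[\psi(\eta-\alpha)_+]\le\widehat\Delta+10\gamma$. On the other hand,
\[
\En[\psi(\eta-\alpha)I_A]>D-\gamma^2-2\nu-\gamma\ge D-2\gamma.
\]
This is a contradiction, so the cut keeps $\mathcal B$.

\paragraph{Completing the proof.}
Try $D=2\gamma,3\gamma,\dots$, keeping $c$ between runs. Abandon a run if $v=0$ or if it exceeds the query bound of the ellipsoid method. The first successful run has $D\le\widehat\Delta+13\gamma$. Combining \eqref{eq:value2}, \eqref{eq:agree2} and \eqref{eq:vc} as in Step 5 gives
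\[
(1-p_i)(\NB_i^*-\NB_i)\le3\Delta+O(\gamma).
\]

For the last statement, take a uniform grid of spacing $h$, with $\omega_1=1$ and all other weights zero. Realizable distributions have $\Delta\le h$, while $\Gamma\ge\Gamma_0^+=h$. A factor $C<1$ would give a gap of at most $(Ch+\eps)/(1-h)$. This is below $h$ when $h<1-C$ and $\eps$ is small, which contradicts Theorem~\ref{thm:lower}. \qed

\end{document}
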